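\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs,enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\q}{\bm{q}}
\newcommand{\bu}{\bm{u}}
\newcommand{\sg}{\bm{\sigma}}
\newcommand{\G}{\bm{\mathcal{G}}}
\newcommand{\Rad}{\mathfrak{R}_{n}}
\newcommand{\ys}{y_{\mathrm{s}}}
\newcommand{\pred}{\operatorname{pred}}
\title{A Simpler Consistency Proof for Multi-Class Classification\\ from Single-Class Data with Confidences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
How much machinery does it take to prove that a multi-class classifier can be learned from one class and its confidences? The estimation error bound of Cao et al.\ (2021) rests on McDiarmid's inequality, symmetrization, and vector contraction with the sharp Khintchine constant. We replace this chain by \emph{one inequality about a single sample point} and \emph{one induction}. The complete proof takes about a page, invokes none of those results, and gives a smaller bound than the original proof under the same assumptions. The original statement omits a factor that its own proof produces, and we show that it is false without this factor. We also recover the classification guarantees for noisy confidences and for data from a subset of the classes.
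\end{abstract}

\section{Introduction}
Many guarantees in weakly supervised learning are obtained in two stages. The risk is first rewritten as an expectation over the observable data, and the minimizer of the resulting sample average is then analyzed with empirical process theory. The first stage is usually a short calculation, so nearly all of the mathematics lies in the second.

This paper concerns \textbf{\textit{single-class confidence (SC-Conf) classification}}, introduced by Cao et al.\ \cite{Cao}. The learner sees instances of one class $\ys$ only, each with the posterior probabilities of all $K$ classes. The central guarantee of \cite{Cao} is its Theorem 2, an estimation error bound built on the risk identity in its Theorem 1. In the notation of Section \ref{S3}, Appendix B of \cite{Cao} proves that, with probability at least $1-\delta$,
\begin{align}\label{old}
R(\hat{\g})-R(\g^{*})\leq\frac{4\sqrt{2}\,\pi_{\ys}L_{\ell}}{C_{r}}\sum_{y=1}^{K}\Rad(\mathcal{G}_{y})+\frac{2\pi_{\ys}C_{\ell}}{C_{r}}\sqrt{\frac{\log(2/\delta)}{2n}}.
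\end{align}
The printed statement of that theorem lacks the denominator $C_r$ in the last term. We show that the printed version is false, so (\ref{old}) is the statement to be proved.

This paper makes three contributions:
\begin{itemize}[leftmargin=0.4cm]
\item We prove (\ref{old}) from first principles, with $2\sqrt3$ in place of $4\sqrt2$ and $\log(1/\delta)$ in place of $\log(2/\delta)$. The proof needs no ghost sample, no Rademacher complexity of a loss class, and no union bound.
\item We give a counterexample to the printed statement. It also shows that the constant $2$ in the last term of (\ref{old}) is the best possible.
\item We derive the noise-robust and subset guarantees (Theorems 3, 4 and 6 of \cite{Cao}) in a self-contained way. The auxiliary result of \cite{Cao} on density ratio estimation is not treated.
\end{itemize}

\section{Related Work}
This section fixes notation and identifies the sources of the ideas used below.

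\paragraph{Multi-Class Classification.} Let $p(\x,y)$ be a density on $\mathcal{X}\times[K]$ with $K\geq2$, and let $\ell:\mathbb{R}^{K}\times[K]\to[0,\infty)$ be a loss. The risk of $\g:\mathcal{X}\to\mathbb{R}^{K}$ is $R(\g)=\E_{p(\x,y)}[\ell(\g(\x),y)]$. The predicted label $\pred(\g(\x))$ is the first index at which $\g(\x)$ is largest, and $R_{01}(\g)$ is the probability that this label differs from $y$.

\paragraph{Learning from Confidences.} Ishida et al.\ \cite{Pconf} treated $K=2$ by importance weighting and a two-sided uniform deviation bound. The analysis in \cite{Cao} follows the same plan. Chiang and Sugiyama \cite{CS} later placed the SC-Conf risk identity in a general theory of risk rewriting. We keep the identity as it is and simplify the statistical argument that follows it.

\paragraph{Rademacher Bounds and Vector Contraction.} The simplest earlier route to (\ref{old}) that we know is the one in \cite{Cao}. It starts with McDiarmid's inequality \cite{McD} and symmetrization, as do the textbook treatments \cite{FML,BSS}. It then needs contraction for vector-valued functions. This is Maurer's inequality \cite{Maurer}, whose proof extends an induction of Meir and Zhang \cite{MZ} and takes the constant $\sqrt2$ from Szarek's theorem \cite{Szarek}. Maurer's one-step lemma \cite[Lemma 7]{Maurer} is the closest predecessor of our Lemma \ref{key}, and we borrow its device of comparing two hypotheses at a time. That lemma applies to a loss that has already been multiplied by a random sign. Ours applies directly to the centered loss, which makes the symmetrization stage unnecessary.

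\paragraph{Potentials in Online Learning.} A supremum with observed losses in the past and random signs in the future is the conditional Rademacher complexity of Rakhlin et al.\ \cite{RSS}; see \cite{RS} for a version with vectors of signs. In those works it serves to construct online algorithms. We use a potential of this form as a supermartingale and bound its tail by the method of Hoeffding \cite{Hoeffding} and Azuma \cite{Azuma}.

\paragraph{Classification Calibration.} Converting a surrogate excess risk into a misclassification bound is well understood \cite{Zhang,BJM,TB,Steinwart}, and \cite{Cao} quotes Corollary 26 of Zhang \cite{Zhang} for this purpose. The calibration function, the compactness argument and the use of a margin in Section \ref{S4} all come from this literature. We write them out for completeness and claim no novelty for them.

\section{SC-Conf Classification}\label{S3}
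In this section, we state the main theorem and explain its proof. The data $\x_1,\dots,\x_n$ are \textit{i.i.d.} from $p(\x|\ys)$. Each comes with its confidence vector $\bm{r}(\x_i)$, where $r^{y}(\x)=p(y|\x)$.

\subsection{Unbiased Risk Estimator}
Write $\pi_{\ys}=p(y=\ys)$, and define a weight and a weighted loss by
\begin{align}\label{f}
\phi(\x)=\frac{\pi_{\ys}}{r^{\ys}(\x)},\qquad f_{\g}(\x)=\phi(\x)\sum_{y=1}^{K}r^{y}(\x)\,\ell(\g(\x),y).
\end{align}
\begin{theorem}[{\cite[Theorem 1]{Cao}}]\label{URE}
If $r^{\ys}(\x)>0$ almost surely under $p(\x)$, then $R(\g)=\E_{p(\x|\ys)}[f_{\g}(\x)]$.
\end{theorem}
This is Bayes' rule; see Appendix \ref{AA}. It follows that $\hat{R}(\g)=\frac1n\sum_{i=1}^n f_{\g}(\x_i)$ is an unbiased estimator of $R(\g)$.

\subsection{Estimation Error Bound}\label{sbound}
Let $\G\subseteq\mathcal{G}_1\times\dots\times\mathcal{G}_K$ be the model. The assumptions are those of \cite{Cao}, with positive constants:
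\begin{itemize}[leftmargin=0.4cm]
\item every $\g\in\G$ takes values in the cube $[-C_{\g},C_{\g}]^{K}$;
\item on this cube, each $\ell(\cdot,y)$ is at most $C_\ell$ and is $L_\ell$-Lipschitz;\footnote{The norm is not named in \cite{Cao}. We use the Euclidean norm, to which the factor $\sqrt2$ there belongs. This also covers losses that are $L_\ell$-Lipschitz for the maximum norm.}
\item $r^{\ys}(\x)>C_r$ almost surely under $p(\x)$. We discard the exceptional null set.
\end{itemize}
As usual, suprema over the model are taken to be measurable. With independent uniform signs $\sigma_i$, the Rademacher complexity is $\Rad(\mathcal{G}_y)=\E\sup_{g\in\mathcal{G}_y}\frac1n\sum_{i=1}^n\sigma_i g(\x_i)$. Let $\hat{\g}$ and $\g^{*}$ minimize $\hat R$ and $R$ over $\G$, respectively.

\begin{theorem}\label{Bound}
Let $0<\delta<1$. With probability at least $1-\delta$,
\begin{align}\label{new}
R(\hat{\g})-R(\g^{*})\leq\frac{2\sqrt{3}\,\pi_{\ys}L_{\ell}}{C_{r}}\sum_{y=1}^{K}\Rad(\mathcal{G}_{y})+\frac{2\pi_{\ys}C_{\ell}}{C_{r}}\sqrt{\frac{\log(1/\delta)}{2n}}.
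\end{align}
In particular, (\ref{old}) holds.
\end{theorem}
Appendix \ref{AB} contains the whole proof. Its key step says that, inside a supremum, one centered loss can be traded for one randomly signed score vector.
\begin{lemma}\label{key}
Let $\x$ be a random point, and let $\sg$ be uniform on $\{\pm1\}^K$ and independent of $\x$. Let $(e_{\g})_{\g\in\G}$ be uniformly bounded real functions satisfying $|e_{\g}-e_{\h}|\leq L\|\g-\h\|_2$ pointwise, and put $\bar e_{\g}=\E[e_{\g}(\x)]$. Then for every bounded $A:\G\to\mathbb{R}$,
\begin{align*}
\E\sup_{\g\in\G}\big[A(\g)+\bar e_{\g}-e_{\g}(\x)\big]\leq\E\sup_{\g\in\G}\big[A(\g)+2\sqrt3\,L\langle\sg,\g(\x)\rangle\big].
\end{align*}
\end{lemma}
The idea is to give half of $A$ to the mean $\bar e_{\g}$ and the other half to the observation $-e_{\g}(\x)$. Once separated, the two halves can be evaluated at the same point $\x$, where the Lipschitz condition compares them. No second sample is needed.

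To obtain Theorem \ref{Bound}, we make this trade for one sample point at a time. The intermediate quantities form a supermartingale that starts below the complexity term and ends above the estimation error. The induction that bounds its exponential moment therefore delivers both terms of (\ref{new}) at once.

\subsection{Comparison with the Original Analysis}
Table \ref{T1} lists what each proof contains when the results it quotes are written out. The savings in the last two rows use standard devices, namely the excess loss and a fourth-moment estimate, and could also be made in the earlier proof. The structural simplification is in the first three rows: one stage disappears, and two inductions become one.

\begin{table}[ht]
\centering
\caption{Ingredients of the two proofs. Both use Hoeffding's lemma and Markov's inequality.}\label{T1}
\smallskip
\begin{tabular}{lll}
\toprule
&Proof in \cite{Cao}&This paper\\
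\midrule
Symmetrization&ghost sample, scalar signs, swapping argument&none\\
Contraction&one-step lemma and an induction&Lemma \ref{key}\\
Concentration&a second induction (McDiarmid)&the only induction\\
Khintchine constant&Szarek's theorem&fourth moment\\
Tails&two, joined by a union bound&one\\
\bottomrule
\end{tabular}
\end{table}

We next explain why the last term cannot be the one printed in \cite{Cao}.
\begin{proposition}\label{lower}
Fix $0<C_r<\pi_{\ys}<1$, $K=3$, $C_{\g}=C_\ell=1$, $L_\ell=1/2$, and $a,b\geq0$. Suppose that for every problem with these parameters, every $n$ and every $\delta\in(0,1)$,
\[
R(\hat{\g})-R(\g^*)\leq a\sum_{y=1}^K\Rad(\mathcal{G}_y)+b\sqrt{\frac{\log(2/\delta)}{2n}}
\]
with probability at least $1-\delta$. Then $b\geq2(1-\pi_{\ys})$.
\end{proposition}
The example is in Appendix \ref{AC}. The printed statement has $b=2\pi_{\ys}$, so it fails for every $\pi_{\ys}<1/2$. Letting $C_r\uparrow\pi_{\ys}$ and then $\pi_{\ys}\downarrow0$ shows that no smaller universal constant can replace the $2$ in the coefficient $2\pi_{\ys}C_\ell/C_r$ of (\ref{old}) and (\ref{new}).

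\section{Noise-Robust SC-Conf Classification}\label{S4}
Does the same proof cover inaccurate confidences? Suppose that we observe a probability vector $\tilde{\bm r}(\x)$ in place of $\bm r(\x)$. As in Theorems 3 and 4 of \cite{Cao}, the true weight $\phi(\x)=p(\x)/p(\x|\ys)$ is taken as given.

\subsection{Formulation and Infinite-Sample Consistency}
Define
\[
\tilde f_{\g}(\x)=\phi(\x)\sum_{y=1}^K\tilde r^{y}(\x)\,\ell(\g(\x),y),\qquad \tilde R(\g)=\E_{p(\x|\ys)}[\tilde f_{\g}(\x)].
\]
For a probability vector $\q$ and $\bu\in\mathbb{R}^K$, put $\ell_{\q}(\bu)=\sum_y q^y\ell(\bu,y)$. The pointwise surrogate regret and misclassification regret are
\[
\rho(\q,\bu)=\ell_{\q}(\bu)-\inf_{\bu'}\ell_{\q}(\bu'),\qquad \gamma(\q,\bu)=\max_y q^y-q^{\pred(\bu)}.
\]
Throughout this section we make the three assumptions of \cite{Cao}. First, $\ell$ is classification-calibrated, meaning that $\inf\{\rho(\q,\bu):\gamma(\q,\bu)>0\}>0$ for each fixed $\q$. Second, $\tilde{\bm r}(\x)$ and $\bm r(\x)$ have the same maximizing classes. Third, some $\tilde{\g}^*\in\G$ minimizes $\tilde R$ over all measurable functions.

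\begin{theorem}\label{cons}
If $r^{\ys}(\x)>0$ almost surely under $p(\x)$, then $\pred(\tilde{\g}^*(\x))$ almost surely maximizes $p(y|\x)$.
\end{theorem}
We prove this together with the next theorem in Appendix \ref{AD}.

\subsection{Finite-Sample Analysis}
Let $\hat{\tilde{\g}}$ minimize $\sum_i\tilde f_{\g}(\x_i)$ over $\G$, and let $\g^*_{01}$ minimize $R_{01}$ over $\G$. Let $\Delta$ be the infimum over $\x$ of the gap between the two largest entries of $\tilde{\bm r}(\x)$. For $0<\epsilon\leq1$ and $t\geq0$, set
\[
d(\epsilon)=\inf_{\q,\bu}\{\rho(\q,\bu):\gamma(\q,\bu)\geq\epsilon\},\qquad \xi(t)=\inf_{0<\epsilon\leq1}\Big\{\epsilon+\frac{t}{d(\epsilon)}\Big\}.
\]
Both functions depend only on the loss.
\begin{theorem}\label{final}
The function $d$ is positive, and $\xi$ is concave and nondecreasing with $\xi(0)=\lim_{t\downarrow0}\xi(t)=0$. Under the assumptions of Section \ref{sbound}, the excess risk $t=\tilde R(\hat{\tilde{\g}})-\tilde R(\tilde{\g}^*)$ is at most the right-hand side of (\ref{new}) with probability at least $1-\delta$. If $\Delta>0$, then for every sample,
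\[
R_{01}(\hat{\tilde{\g}})-R_{01}(\g^*_{01})\leq\min\Big\{\frac{\xi(t)}{\Delta},\ \frac{t}{d(\Delta)}\Big\}.
\]
\end{theorem}
The bound on $t$ implies Lemma 1 of \cite{Cao}, and the first entry of the minimum gives its Theorem 4. The second entry shows that the excess misclassification rate is $O_p(1/\sqrt n)$ whenever each $\Rad(\mathcal{G}_y)$ is $O(1/\sqrt n)$.

\section{Sub-Conf Classification}
Finally, suppose that the data come from $p(\x|y\in\mathcal{Y}_s)$ for a set of classes $\mathcal{Y}_s$. Put $\pi_{\mathcal{Y}_s}=p(y\in\mathcal{Y}_s)$ and $r^{\mathcal{Y}_s}=\sum_{y\in\mathcal{Y}_s}r^y$. The class $\ys$ enters the proofs of Theorems \ref{URE}--\ref{final} only through the identity $\phi(\x)p(\x|\ys)=p(\x)$ and the upper bound on $\phi$. By Bayes' rule, $\phi=\pi_{\mathcal{Y}_s}/r^{\mathcal{Y}_s}$ satisfies $\phi(\x)p(\x|y\in\mathcal{Y}_s)=p(\x)$ wherever $r^{\mathcal{Y}_s}(\x)>0$. Hence all four theorems hold with $\mathcal{Y}_s$ in place of $\ys$, in the assumptions as well as the conclusions.

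\section{Conclusion}
We proved the estimation error bound for SC-Conf classification with a one-point inequality and a single induction. The argument is self-contained, improves the constants of the original proof, and applies unchanged to noisy confidences and to subsets of classes. We also showed that the factor $1/C_r$ missing from the original statement cannot be dropped.

\appendix
\section{Proof of Theorem \ref{URE}}\label{AA}
\begin{proof}
Bayes' rule gives $\pi_{\ys}p(\x|\ys)=r^{\ys}(\x)p(\x)$, that is, $\phi(\x)p(\x|\ys)=p(\x)$. Hence
\[
\E_{p(\x|\ys)}[f_{\g}(\x)]=\E_{p(\x)}\sum_y p(y|\x)\,\ell(\g(\x),y)=R(\g).\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{key} and Theorem \ref{Bound}}\label{AB}
We use two classical estimates, due to Littlewood \cite{Littlewood} and Hoeffding \cite{Hoeffding}, and include their proofs. First, for $\bm v\in\mathbb{R}^K$ and $\sg$ uniform on $\{\pm1\}^K$,
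\begin{align}\label{kh}
\|\bm v\|_2\leq\sqrt3\,\E|\langle\sg,\bm v\rangle|.
\end{align}
Indeed, if $\|\bm v\|_2=1$ and $S=\langle\sg,\bm v\rangle$, then $\E S^4=3-2\sum_y v_y^4\leq3$, while H\"older's inequality gives $1=(\E S^2)^3\leq(\E|S|)^2\,\E S^4$.

Second, if a random variable $U$ stays within distance $B$ of a constant, then
\begin{align}\label{ho}
\log\E\exp(\lambda U)\leq\lambda\,\E U+\lambda^2B^2/2.
\end{align}
Indeed, both sides have the same value and derivative at $\lambda=0$. The second derivative of the left side is the variance of $U$ under the law reweighted by $\exp(\lambda U)$, which is at most $B^2$.

\begin{proof}[Proof of Lemma \ref{key}]
Let $T(\sg,\x)=\sup_{\g}[A(\g)+2\sqrt3L\langle\sg,\g(\x)\rangle]$, and fix $\g,\h\in\G$. Use one of them in $T(\sg,\x)$ and the other in $T(-\sg,\x)$, in the better of the two orders:
\[
T(\sg,\x)+T(-\sg,\x)\geq A(\g)+A(\h)+2\sqrt3L\,|\langle\sg,\g(\x)-\h(\x)\rangle|.
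\]
Average over $\sg$ and divide by two. By (\ref{kh}) and the Lipschitz condition,
\[
\E_{\sg}T(\sg,\x)\geq\big[\tfrac12A(\g)+e_{\g}(\x)\big]+\big[\tfrac12A(\h)-e_{\h}(\x)\big].
\]
Now take the supremum over $\h$, then the expectation over $\x$, and then the supremum over $\g$:
\[
\E T\geq\sup_{\g}\big[\tfrac12A(\g)+\bar e_{\g}\big]+\E\sup_{\h}\big[\tfrac12A(\h)-e_{\h}(\x)\big]\geq\E\sup_{\g}\big[A(\g)+\bar e_{\g}-e_{\g}(\x)\big].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Bound}]
Put $B=\pi_{\ys}C_\ell/C_r$, $L=\pi_{\ys}L_\ell/C_r$, and $e_{\g}=f_{\g}-f_{\g^*}$. By (\ref{f}), $f_{\g}$ is a convex combination of losses times a weight in $[0,\pi_{\ys}/C_r]$. Hence $|e_{\g}|\leq B$ and $|e_{\g}-e_{\h}|\leq L\|\g-\h\|_2$ pointwise. By Theorem \ref{URE}, the mean of $e_{\g}$ under $p(\x|\ys)$ is $\bar e_{\g}=R(\g)-R(\g^*)$.

Let $\sg_1,\dots,\sg_n$ be uniform on $\{\pm1\}^K$, independent of each other and of the data. For $0\leq k\leq n$, define
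\[
V_k=\E\bigg[\sup_{\g\in\G}\Big\{\sum_{i\leq k}\big(\bar e_{\g}-e_{\g}(\x_i)\big)+2\sqrt3L\sum_{i>k}\langle\sg_i,\g(\x_i)\rangle\Big\}\,\bigg|\,\x_1,\dots,\x_k\bigg].
\]
For $k=0$, maximize each coordinate of $\g$ separately. For $k=n$, choose $\g=\hat{\g}$, for which $\sum_i e_{\hat{\g}}(\x_i)\leq0$. This gives
\begin{align}\label{ends}
V_0\leq2\sqrt3L\,n\sum_{y=1}^K\Rad(\mathcal{G}_y),\qquad V_n\geq n\big(R(\hat{\g})-R(\g^*)\big).
\end{align}

Fix $k\geq1$ and $\x_1,\dots,\x_{k-1}$. Apply Lemma \ref{key} to $(\x_k,\sg_k)$, with $A(\g)$ equal to the sum of the terms with $i\neq k$, and average over $(\x_i,\sg_i)_{i>k}$. The result is $\E_{\x_k}V_k\leq V_{k-1}$. Moreover, $\x_k$ enters $V_k$ only through the term $e_{\g}(\x_k)$, and deleting this term changes $V_k$ by at most $B$. So for $\lambda>0$, (\ref{ho}) gives
\[
\E_{\x_k}\exp(\lambda V_k)\leq\exp\big(\lambda V_{k-1}+\lambda^2B^2/2\big).
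\]
By induction, $\E\exp(\lambda V_n)\leq\exp(\lambda V_0+n\lambda^2B^2/2)$. For $s>0$, Markov's inequality with $\lambda=s/(nB^2)$ yields
\[
\Pr(V_n>V_0+s)\leq\exp\big(-s^2/(2nB^2)\big).
\]
Take $s=B\sqrt{2n\log(1/\delta)}$, insert (\ref{ends}), and divide by $n$ to obtain (\ref{new}).
\end{proof}

\section{Proof of Proposition \ref{lower}}\label{AC}
\begin{proof}
Write $\pi=\pi_{\ys}$ and take $\ys=3$. Fix $t>0$, and for $n>t^2$ put $\theta=\frac12(1+t/\sqrt n)$. Let $x$ be uniform on $[0,1]$, with
\[
\bm r(x)=(1-\pi,0,\pi)\ \text{ for }x\leq\theta,\qquad \bm r(x)=(0,1-\pi,\pi)\ \text{ for }x>\theta.
\]
Then $r^{\ys}=\pi>C_r$, $\phi=1$, and $p(x|\ys)$ is uniform. Let $\G$ consist of the two constant functions $\g_\pm=(\pm1,0,0)$, and let
\[
\ell(\bu,1)=\tfrac12|1-u_1|,\qquad \ell(\bu,2)=\tfrac12|1+u_1|,\qquad \ell(\bu,3)=0.
\]
The assumptions hold with the stated constants, and
\[
\sum_y\Rad(\mathcal{G}_y)=\frac1n\E\Big|\sum_i\sigma_i\Big|\leq\frac1{\sqrt n},\qquad R(\g_-)-R(\g_+)=(1-\pi)(2\theta-1)=\frac{(1-\pi)t}{\sqrt n}.
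\]
The empirical minimizer is $\g_-$ whenever fewer than $n/2$ sample points lie in $[0,\theta]$. By the central limit theorem, the probability of this event tends to $\Phi(-t)$, where $\Phi$ is the standard normal distribution function. Choose $\delta=\Phi(-t)/2$. For large $n$ the event has probability greater than $\delta$, so the assumed bound forces
\[
(1-\pi)t\leq a+b\sqrt{\tfrac12\log\big(4/\Phi(-t)\big)}.
\]
Divide by $t$ and let $t\to\infty$. Since $\log(1/\Phi(-t))\sim t^2/2$, we get $1-\pi\leq b/2$.
\end{proof}

\section{Proof of Theorems \ref{cons} and \ref{final}}\label{AD}
As in Appendix \ref{AA}, $\tilde R(\g)=\E_{p(\x)}[\ell_{\tilde{\bm r}(\x)}(\g(\x))]$. Its infimum over measurable $\g$ equals $\E_{p(\x)}[\inf_{\bu}\ell_{\tilde{\bm r}(\x)}(\bu)]$. To see this, choose $\bu_1,\bu_2,\dots$ whose loss vectors $(\ell(\bu_j,y))_{y}$ are dense among all loss vectors, and map $\x$ to the first $\bu_j$ that attains the pointwise infimum up to a prescribed error. The infimum is finite because constant functions have finite risk. Therefore
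\begin{align}\label{reg}
\tilde R(\g)-\tilde R(\tilde{\g}^*)=\E_{p(\x)}\big[\rho(\tilde{\bm r}(\x),\g(\x))\big].
\end{align}

\begin{proof}[Proof of Theorem \ref{cons}]
By (\ref{reg}), $\rho(\tilde{\bm r}(\x),\tilde{\g}^*(\x))=0$ almost surely. Calibration then gives $\gamma(\tilde{\bm r}(\x),\tilde{\g}^*(\x))=0$. The prediction thus maximizes $\tilde{\bm r}(\x)$, and hence also $\bm r(\x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{final}]
The bound on $t$ is the proof of Theorem \ref{Bound} with $\tilde f,\tilde R,\tilde{\g}^*,\hat{\tilde{\g}}$ in place of $f,R,\g^*,\hat{\g}$. That proof applies because $\tilde f_{\g}$ is again $\phi$ times a convex combination of losses.

Suppose that $d(\epsilon)=0$. Take $(\q_m,\bu_m)$ with $\gamma(\q_m,\bu_m)\geq\epsilon$ and $\rho(\q_m,\bu_m)\to0$. Along a subsequence, $\q_m\to\q$ and $\pred(\bu_m)$ is constant, so $\gamma(\q,\bu_m)\geq\epsilon$. Put $\theta_m=\min_{y:q^y>0}q_m^y/q^y$, which tends to $1$. Since $\ell\geq0$, for every $\bu$ we have
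\[
\theta_m\,\ell_{\q}(\bu_m)\leq\ell_{\q_m}(\bu_m)\leq\ell_{\q_m}(\bu)+\rho(\q_m,\bu_m)\longrightarrow\ell_{\q}(\bu).
\]
Thus $\rho(\q,\bu_m)\to0$, which contradicts calibration at $\q$. Hence $d>0$. As an infimum of nondecreasing affine functions, $\xi$ is concave and nondecreasing. Its behavior at $0$ follows from $0\leq\xi(t)\leq\epsilon+t/d(\epsilon)$ for every $\epsilon$.

Finally, let $\Delta>0$, and write $\tilde\gamma$ and $\tilde\rho$ for the values of $\gamma$ and $\rho$ at $(\tilde{\bm r}(\x),\hat{\tilde{\g}}(\x))$. At each $\x$, either the prediction is the common top class of $\tilde{\bm r}(\x)$ and $\bm r(\x)$, and so is Bayes-optimal, or $\tilde\gamma\geq\Delta$. Since $\g^*_{01}$ is no better than the Bayes classifier,
\[
R_{01}(\hat{\tilde{\g}})-R_{01}(\g^*_{01})\leq\E_{p(\x)}\big[1(\tilde\gamma\geq\Delta)\big].
\]
By the definition of $d$, for every $\epsilon\in(0,1]$,
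\[
1(\tilde\gamma\geq\Delta)\leq\frac{\tilde\rho}{d(\Delta)}\qquad\text{and}\qquad \Delta\cdot1(\tilde\gamma\geq\Delta)\leq\tilde\gamma\leq\epsilon+\frac{\tilde\rho}{d(\epsilon)}.
\]
Take expectations, use $\E_{p(\x)}[\tilde\rho]=t$ from (\ref{reg}), and minimize over $\epsilon$.
\end{proof}

\end{document}
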